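# Secret Key Agreement by Non-Interactive Discussion

Claude

*Autonomous unpublished manuscript*

### The Two-User Capacity for Finite Sources and Its Discontinuity

**Abstract.** Secret key agreement is considered for two users who observe a memoryless source with finite alphabets and each send one rate-limited public message, neither message depending on the other. The wiretapper observes only the messages. A single-letter formula is proved for the secrecy capacity, solving for finite sources a problem that Chan posed in connection with compressed secret key agreement. The formula contains a conditional Gács–Körner common information, which cannot be removed in general. If the source has full support, two-way non-interactive discussion gives at most twice the key rate of the better one-way direction at the same total discussion rate, and the factor two is best possible. Without full support, the gain is unbounded as the alphabets grow. The capacity at a fixed positive discussion rate can be discontinuous in the source distribution. This happens already for ternary alphabets, but never when one alphabet is binary.

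## 1 Introduction

In the source model of Maurer [10] and Ahlswede and Csiszár [1], two users observe correlated sequences and talk in public to obtain a key that is nearly independent of what they say. With unlimited discussion, the best key rate is the mutual information of their observations, and it suffices for one user to speak. With limited discussion, it matters who speaks and in what order.

As an illustration, suppose that a uniformly random 100-bit word is drawn at each time, and that each user independently sees it with probability $1/2$. If both announce which words they saw, the words seen by both form a key. This gives 25 key bits for 2 bits of discussion, and neither announcement depends on the other. One user speaking alone at the same rate can obtain at most 2 key bits. Now let each bit seen by the second user be flipped with probability $10^{-9}$. If the second user may wait for the first announcement, a few parity checks on the common words restore almost all 25 bits. If neither may wait, it will be shown that no scheme obtains more than 2 key bits at discussion rate 2.

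Rate-limited discussion has mostly been studied for users who speak in turn. Csiszár and Narayan [6] found the capacity for one message and for two consecutive messages. Tyagi [14] characterized the smallest discussion rate that attains the mutual information in a given number of rounds, and Liu, Cuff and Verdú [9] characterized the whole trade-off. (The term "noninteractive" in [14] means one-way.) Vanishing discussion rates have also been treated for more users [4].

Two-way non-interactive discussion arises in the work of Chan [3]. There, the users compress their sources and then communicate for omniscience, which needs no interaction. The duality in [3, Theorem 1] therefore bounds the compressed secrecy capacity by the non-interactive capacity. Chan noted that, even for two users, not even a multi-letter characterization of the latter was known. Section 6 of [3] asks for a characterization, and also whether two-way non-interactive discussion can strictly outperform one-way discussion.

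The objective of this work is to answer both questions for finite alphabets. Theorem 1 gives the capacity in single-letter form, and Theorem 2 gives the communication complexity. Theorem 3 shows that any gain in key rate over one-way discussion beyond a factor of two requires exact zeros in the source distribution. It also identifies the points at which the capacity is continuous. Theorem 4 establishes the claims in the illustration.

The converse uses the conditioning variable of Kaspi [8], as in [9, 14]. In the sequential setting, the key can be merged with the last message [14]. Doing so here would destroy the Markov chain that expresses non-interaction. The key is instead kept as a third auxiliary variable and shown to satisfy a double Markov condition in the limit, which produces the common information term. The device of penalizing a Markov constraint is borrowed from the strong converse proofs in [11, 15], and achievability follows the binning method of [17]. Common components are also known to improve achievable regions in distributed source coding [16]. Here, the relevant component may exist only after the discussion, and there is a matching converse.

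Section 2 formulates the problem, and Section 3 collects the preliminaries. A finite-length converse is derived in Section 4. The main results are in Section 5, and extensions are discussed in Section 6.

## 2 Problem Formulation

Users 1 and 2 observe the components $X$ and $Y$ of a source with distribution $P$ on a finite set $\mathcal X\times\mathcal Y$. The source has *full support* if $P(x,y)>0$ for all $x,y$. Logarithms are to base 2, $h$ is the binary entropy function, and $I(\cdot\wedge\cdot)$ denotes mutual information. A protocol has the following phases.

**Private observation.** The users observe $X^n$ and $Y^n$, where the pairs $(X_t,Y_t)$ are i.i.d. according to $P$.

**Private randomization.** User $i$ generates $M_i$, with $M_1$, $M_2$ and $(X^n,Y^n)$ mutually independent. Write $\tilde X:=(M_1,X^n)$ and $\tilde Y:=(M_2,Y^n)$.

**Public discussion.** The users broadcast $F_1=f_1(\tilde X)$ and $F_2=f_2(\tilde Y)$, with values in finite sets $\mathcal F_1$ and $\mathcal F_2$. Write $F:=(F_1,F_2)$.

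**Key generation.** The key $K$ and its estimates $K_1=\theta_1(\tilde X,F)$ and $K_2=\theta_2(\tilde Y,F)$ take values in a finite set $\mathcal K$. As $n\to\infty$, they must satisfy

$$\epsilon_n:=\Pr(K_1\ne K\text{ or }K_2\ne K)\to0,\qquad \tfrac1n\big[\log|\mathcal K|-H(K|F)\big]\to0. \tag{1}$$

**Definition 1.** The *non-interactive secrecy capacity* $C_S(R_1,R_2)$ is the supremum of $\liminf\frac1n\log|\mathcal K|$ over protocols with $\limsup\frac1n\log|\mathcal F_i|\le R_i$ for $i=1,2$. The capacity $C_S(R)$ is defined with the total constraint $\limsup\frac1n\log(|\mathcal F_1||\mathcal F_2|)\le R$ instead. The *communication complexity* is

$$R_S:=\inf\{R\ge0\mid C_S(R)=I(X\wedge Y)\}.$$

The one-way quantities $C_{S,i}(R)$ and $R_{S,i}$ are defined by allowing only user $i$ to speak.

The following example will be revisited in Theorem 4.

**Example 1.** Let $D$ be uniform on the set $\{0,1\}^\ell$ of words, with $\ell\ge1$. Let $N$ consist of $\ell$ i.i.d. Bernoulli$(\delta)$ bits, with $0\le\delta\le\frac12$, and let $E_1,E_2$ be uniform bits. All of these are independent. With $\mathrm e$ an erasure symbol, set

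$$X:=\begin{cases}D,&E_1=1,\\ \mathrm e,&E_1=0,\end{cases}\qquad Y:=\begin{cases}D\oplus N,&E_2=1,\\ \mathrm e,&E_2=0.\end{cases}$$

The source is symmetric in the users, and $I(X\wedge Y)=\frac\ell4(1-h(\delta))$. For $\delta=0$, announcing $E_1^n$ and $E_2^n$ shows that $C_S(2)=\ell/4$. The announcements are independent of the words, and serve only to locate a common part of the observations.

## 3 Preliminaries

All auxiliary random variables below take finitely many values.

### 3.1 One-way and sequential discussion

By [6], the one-way capacity is

$$C_{S,1}(R)=\max\{I(U\wedge Y)\mid U-X-Y,\ I(U\wedge X|Y)\le R\}, \tag{2}$$

and symmetrically for user 2. If no two rows of the matrix $P$ are proportional, then $R_{S,1}=H(X|Y)$ [14]. If user 2 may reply to user 1, then any $U,V$ with $U-X-Y$ and $V-(Y,U)-X$ achieve [6]

$$\text{key rate }\ I(U\wedge Y)+I(V\wedge X|U)\quad\text{at total rate }\ I(U\wedge X|Y)+I(V\wedge Y|X,U). \tag{3}$$

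Under the longer chain $U-X-Y-V$, this key rate becomes

$$\kappa(U,V):=I(U\wedge Y)+I(V\wedge X)-I(U\wedge V)=I(X\wedge Y)-I(X\wedge Y|U,V). \tag{4}$$

Indeed, $I(V\wedge X|U)=I(V\wedge X)-I(V\wedge U)$, and two applications of the chain rule give $I(X\wedge Y)=I(U\wedge Y)+I(V\wedge X|U)+I(X\wedge Y|U,V)$.

### 3.2 Common information

Let $T$ be jointly distributed with $(X,Y)$. For each value $t$, form the bipartite graph with an edge $(x,y)$ whenever $P_{XY|T}(x,y|t)>0$. The *maximum common function given $T$* is the connected component $G$ containing the edge $(X,Y)$. Label each component by one of its vertices in $\mathcal X$. Then $G$ takes values in $\mathcal X$, and it is a function of $(X,T)$ as well as of $(Y,T)$. The conditional Gács–Körner common information [7] is

$$J_{\rm GK}(X\wedge Y|T):=H(G|T)=I(X\wedge Y|T)-I(X\wedge Y|T,G). \tag{5}$$

The next lemma is the double Markov property [5, Problem 16.25].

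**Lemma 1.** *If $I(W\wedge Y|X,T)=I(W\wedge X|Y,T)=0$, then $I(W\wedge Y|T)\le J_{\rm GK}(X\wedge Y|T)$. Equality holds for $W=G$.*

*Proof.* The hypotheses give $P_{W|XT}(\cdot|x,t)=P_{W|YT}(\cdot|y,t)$ on every edge. This distribution is therefore constant on each component. Hence $W-(G,T)-Y$, and $I(W\wedge Y|T)\le H(G|T)$. ∎

### 3.3 Random binning and time sharing

A *random binning at rate $s$* maps each sequence independently and uniformly to one of $\lceil2^{ns}\rceil$ indices. Distances between distributions are in total variation. The following are the Slepian–Wolf theorem [13] and privacy amplification [2], [5, Chapter 17].

**Lemma 2.** *Let $(S^n,T^n)$ be i.i.d., and let $B$ be the index of $S^n$ under an independent random binning at rate $s$. On average over the binning:*

*(a) If $s>H(S|T)$, then $S^n$ can be recovered from $(B,T^n)$ with vanishing error probability.*

*(b) Let $E$ be jointly distributed with $(S^n,T^n)$, with the triple independent of the binning, and let $E$ take at most $2^{nr+O(1)}$ values. If $s<H(S|T)-r$ or $s=0$, then the distance between $P_{BT^nE}$ and $\mathrm{unif}\times P_{T^nE}$ vanishes, uniformly in the choice of $E$.*

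**Lemma 3.** *Let $\mathcal S$ be a compact set of triples $(s_0,s_1,s_2)$ that contains the origin, and let $R_1,R_2\ge0$. Suppose that*

$$k-\lambda_1R_1-\lambda_2R_2\le\max_{s\in\mathcal S}(s_0-\lambda_1s_1-\lambda_2s_2)\qquad\text{for all }\lambda_1,\lambda_2\ge0.$$

*Then some convex combination $\bar s$ of at most three points of $\mathcal S$ has $\bar s_0\ge k$, $\bar s_1\le R_1$ and $\bar s_2\le R_2$.*

*Proof.* The set $\operatorname{conv}\mathcal S+\{(-a,b,c)\mid a,b,c\ge0\}$ is closed and convex. If $(k,R_1,R_2)$ lay outside it, some functional $\lambda_0s_0-\lambda_1s_1-\lambda_2s_2$ would be larger at that point than its supremum on the set. Finiteness of the supremum forces all $\lambda_i\ge0$, and comparison with the origin forces $\lambda_0>0$. This contradicts the hypothesis.

So a finite convex combination has the required property. Maximizing $\bar s_0$ over its weights is a linear program with three constraints besides nonnegativity. An optimal vertex has at most three positive weights. ∎

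## 4 A Finite-Length Converse

In a single-letter description of a protocol, $U$ and $V$ will stand for the messages and $W$ for the key computed by user 1. Their joint distribution with the source has the form

$$P(x,y)\,P_{U|X}(u|x)\,P_{V|Y}(v|y)\,P_{W|XUV}(w|x,u,v). \tag{6}$$

By (4) and $I(W\wedge Y|X,U,V)=0$,

$$\Gamma:=I(X\wedge Y)-I(X\wedge Y|U,V,W)=\kappa(U,V)+I(W\wedge Y|U,V). \tag{7}$$

For $\lambda=(\lambda_1,\lambda_2)\ge0$ and $\mu\ge0$, define

$$\Phi_\mu(\lambda):=\sup\big[\Gamma-\lambda_1I(U\wedge X|Y)-\lambda_2I(V\wedge Y|X)-\mu I(W\wedge X|Y,U,V)\big], \tag{8}$$

where the supremum is over all distributions (6). The last term charges for the rate of a further message that would convey $W$ to user 2. No such message is sent, so $\mu$ can eventually be made arbitrarily large.

**Proposition 1.** *With $\Delta:=1+\epsilon_n\log|\mathcal K|$, every protocol of block length $n$ satisfies*

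$$H(K|F)\le n\Phi_\mu(\lambda)+\lambda_1H(F_1)+\lambda_2H(F_2)+(2+\mu)\Delta. \tag{9}$$

*Proof.* Fano's inequality gives $H(K|K_1)\le\Delta$ and $H(K_1|K_2)\le\Delta$.

Fix $t$ and condition on a value of $Q_t:=(X^{t-1},Y_{t+1}^n)$. The three variables

$$\Omega_1:=(M_1,X_{t+1}^n),\qquad\Omega_2:=(M_2,Y^{t-1}),\qquad(X_t,Y_t)$$

are then mutually independent, and the last has distribution $P$. Moreover, $\tilde X$ is determined by $(\Omega_1,X_t)$, and $\tilde Y$ by $(\Omega_2,Y_t)$. The conditional probability that $(X_t,Y_t,F_1,F_2,K_1)=(x,y,u,v,w)$ is therefore

$$P(x,y)\,\Pr\big(f_1(\Omega_1,x)=u,\ \theta_1(\Omega_1,x,u,v)=w\big)\,\Pr\big(f_2(\Omega_2,y)=v\big).$$

This has the form (6). Applying (8) and averaging over $Q_t$ gives

$$I(X\wedge Y)-I(X_t\wedge Y_t|F,K_1,Q_t)\le\Phi_\mu(\lambda)+\lambda_1a_t+\lambda_2b_t+\mu c_t, \tag{10}$$

where

$$a_t:=I(F_1\wedge X_t|Y_t,Q_t),\quad b_t:=I(F_2\wedge Y_t|X_t,Q_t),\quad c_t:=I(K_1\wedge X_t|Y_t,F,Q_t).$$

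To sum the right side of (10), put $T_t:=(X^t,Y_{t+1}^n)$. Then $(X_t,Q_t)=T_t$ and $(Y_t,Q_t)=T_{t-1}$, while $T_0=Y^n$ and $T_n=X^n$. The Markov relations in (6) give

$$\begin{aligned}a_t&=H(F_1|T_{t-1})-H(F_1|T_t),\\ b_t&=H(F_2|T_t)-H(F_2|T_{t-1}),\\ c_t&=H(K_1|F,T_{t-1})-H(K_1|F,T_t).\end{aligned}$$

All three sums telescope, so

$$\sum_ta_t\le H(F_1),\qquad\sum_tb_t\le H(F_2),\qquad\sum_tc_t\le H(K_1|F,Y^n)\le\Delta. \tag{11}$$

For the last inequality, note that $\tilde X$ and $M_2$ are independent given $Y^n$. They remain independent given $(F,Y^n)$, because $F_1$ is a function of $\tilde X$ and $F_2$ is a function of $(M_2,Y^n)$. Thus $K_1$ and $K_2$ are independent given $(F,Y^n)$, and $H(K_1|F,Y^n)\le H(K_1|K_2)$.

To sum the left side of (10), use

$$\sum_tI(X_t\wedge Y_t|F,K_1,Q_t)\le\sum_tI(X_t\wedge Y^n|F,K_1,X^{t-1})\le I(\tilde X\wedge\tilde Y|F,K_1).$$

Conditioning on a function of one argument cannot increase mutual information. Hence

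$$nI(X\wedge Y)=I(\tilde X\wedge\tilde Y)\ge I(\tilde X\wedge\tilde Y|F)=I(K_1\wedge\tilde Y|F)+I(\tilde X\wedge\tilde Y|F,K_1).$$

The left sides of (10) therefore sum to at least

$$I(K_1\wedge\tilde Y|F)\ge H(K_1|F)-\Delta\ge H(K|F)-2\Delta.$$

Together with (11), this proves (9). ∎

To let $\mu$ grow, the alphabets must be bounded independently of $\mu$. Consider the bounds

$$|\mathcal U|\le|\mathcal X|,\qquad|\mathcal V|\le|\mathcal Y|,\qquad|\mathcal W|\le|\mathcal X|. \tag{12}$$

Let $\mathcal S$ be the set of triples $\big(\Gamma,\ I(U\wedge X|Y),\ I(V\wedge Y|X)\big)$ arising from distributions (6) that satisfy (12) and $I(W\wedge X|Y,U,V)=0$. It is compact, being a continuous image of a compact set of channels. It also contains the origin.

**Proposition 2.** *The supremum in (8) is attained under (12), and*

$$\inf_{\mu\ge0}\Phi_\mu(\lambda)\le\max_{s\in\mathcal S}(s_0-\lambda_1s_1-\lambda_2s_2). \tag{13}$$

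*Proof.* Up to a constant, the objective in (8) is a linear combination of

$$I(X\wedge Y|U,V,W),\quad H(X|Y,U),\quad H(Y|X,V),\quad H(X|Y,U,V),\quad H(X|Y,U,V,W).$$

Discard unused symbols and replace $P_{U|X}(u|x)$ by $\omega(u)P_{U|X}(u|x)$, where

$$\omega\ge0,\qquad\sum_u\omega(u)P_{U|X}(u|x)=1\quad\text{for all }x.$$

This preserves the form (6), the distribution of $(X,Y,V)$, and the conditional distribution of all variables given each remaining value of $U$. The objective is therefore affine in $\omega$. The feasible weights form a polytope that contains $\omega\equiv1$ and is defined by $|\mathcal X|$ equations. A maximizing vertex has at most $|\mathcal X|$ positive entries.

Next, reweight $P_{V|Y}$ in the same way. This preserves the distribution of $(X,Y,U)$ and the conditional distributions given $V$, and leaves at most $|\mathcal Y|$ symbols. Finally, reweight $P_{W|XUV}$ separately for each $(u,v)$. This preserves the distribution of $(X,Y,U,V)$ and the conditional distributions given $(U,V,W)$. It leaves at most $|\mathcal X|$ symbols for each $(u,v)$, which can be relabelled into a common alphabet. So (12) is no restriction, and the supremum is attained by compactness.

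Constant auxiliaries show that $\Phi_\mu(\lambda)\ge0$. Since $\Gamma\le I(X\wedge Y)$, a maximizer for $\mu>0$ has $I(W\wedge X|Y,U,V)\le I(X\wedge Y)/\mu$. Choose a convergent sequence of maximizers with $\mu\to\infty$. Its limit defines a point of $\mathcal S$. Dropping the last term of (8) and passing to the limit gives (13). ∎

## 5 Main Results

The bound of the previous section is achievable, which gives the following characterization.

**Theorem 1.** *For every source with finite alphabets and all $R_1,R_2\ge0$,*

$$C_S(R_1,R_2)=\max\big[I(U\wedge Y|Q)+I(V\wedge X|Q)-I(U\wedge V|Q)+J_{\rm GK}(X\wedge Y|Q,U,V)\big], \tag{14}$$

*where the maximum is over the distributions $P_Q\,P\,P_{U|XQ}\,P_{V|YQ}$ with*

$$I(U\wedge X|Y,Q)\le R_1,\qquad I(V\wedge Y|X,Q)\le R_2. \tag{15}$$

*The capacity $C_S(R)$ is the same maximum subject instead to*

$$I(U\wedge X|Y,Q)+I(V\wedge Y|X,Q)\le R. \tag{16}$$

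*In both cases it suffices to take $|\mathcal Q|\le3$, $|\mathcal U|\le|\mathcal X|$ and $|\mathcal V|\le|\mathcal Y|$.*

*Proof.* For the converse, fix $\lambda$ and $\mu$. By (1) and (9),

$$\big(1-(2+\mu)\epsilon_n\big)\tfrac1n\log|\mathcal K|\le\Phi_\mu(\lambda)+\lambda_1R_1+\lambda_2R_2+o(1).$$

Hence $C_S(R_1,R_2)-\lambda_1R_1-\lambda_2R_2\le\Phi_\mu(\lambda)$ for every $\mu$. By (13), Lemma 3 applies with $k=C_S(R_1,R_2)$. Let $Q$ select among the resulting points of $\mathcal S$, so that (15) holds. At each point, (7) and Lemma 1 give

$$\Gamma\le\kappa(U,V)+J_{\rm GK}(X\wedge Y|U,V).$$

Thus a feasible choice with the stated alphabet sizes has objective at least $C_S(R_1,R_2)$. For $C_S(R)$, take $\lambda_1=\lambda_2$ in (9) and apply Lemma 3 to $\{(s_0,s_1+s_2,0)\mid s\in\mathcal S\}$ with rates $(R,0)$.

For achievability, time sharing reduces the claim to constant $Q$. Fix $U-X-Y-V$, and let $G$ be the maximum common function given $(U,V)$. The objective in (14) equals

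$$k:=H(U,V,G)-H(U|Y)-H(V|X).$$

Fix $\eta>0$. First suppose that the users generate $U^n$ and $V^n$ privately through the memoryless channels $P_{U|X}$ and $P_{V|Y}$. Take the following five independent random binnings, where $[a]^+:=\max\{a,0\}$.

| Index | Binned sequence | Rate |
|---|---|---|
| $B_1$ | $U^n$ | $[H(U\mid X)-\eta]^+$ |
| $F_1$ | $U^n$ | $I(U\wedge X\mid Y)+2\eta$ |
| $B_2$ | $V^n$ | $[H(V\mid Y)-\eta]^+$ |
| $F_2$ | $V^n$ | $I(V\wedge Y\mid X)+2\eta$ |
| $K$ | $(U^n,V^n,G^n)$ | $[k-5\eta]^+$ |

The pair $(B_1,F_1)$ is a random bin index with rate between $H(U|Y)+\eta$ and $H(U|Y)+2\eta$. The same holds for $(B_2,F_2)$ with $H(V|X)$. Write $B:=(B_1,B_2)$. On average over the binnings, Lemma 2 gives three facts.

1. Given $(B,F)$, each user recovers the other's auxiliary sequence with vanishing error probability. Each can then compute $G^n$ symbol by symbol, and hence $K$.
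2. The key $K$ is asymptotically uniform and independent of $(B,F)$.
3. The pair $B$ is asymptotically independent of $(X^n,Y^n)$. Indeed, $P_{B|X^nY^n}=P_{B_1|X^n}P_{B_2|Y^n}$, and each factor is close to uniform on average.

By averaging, one can fix the binnings and a value $b=(b_1,b_2)$ of positive probability for which the following all vanish as $n\to\infty$: the error probability given $B=b$, the distance of $P_{KF|B=b}$ from $\mathrm{unif}\times P_{F|B=b}$, and the distance of $P_{X^nY^n|B=b}$ from $P^n$. Given $B=b$, the sequences have distribution

$$P_{X^nY^n|B=b}\;P_{U^n|X^n,B_1=b_1}\;P_{V^n|Y^n,B_2=b_2}. \tag{17}$$

In the actual protocol, $b$ is fixed in advance. The users sample $U^n$ and $V^n$ from the last two factors of (17), defined arbitrarily where the conditioning event is null. They send $F_1$ and $F_2$ and decode as above. This protocol is non-interactive.

Its distribution differs from (17) only in that the first factor is $P^n$, so the distance between the two vanishes. Hence the error probability vanishes. Since $\log|\mathcal K|=O(n)$, continuity of entropy gives the secrecy condition in (1). Letting $\eta$ decrease to zero sufficiently slowly with $n$ completes the proof. ∎

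At the maximum key rate, the formula reduces to a covering problem for the matrix $P$. Call a submatrix *simple* if, after its zero rows and columns are deleted, it can be permuted into block-diagonal form with blocks of rank one. The zero matrix counts as simple. Each block has only positive entries, so the blocks are the connected components of the support. The following is a two-sided analogue of the conditional graph entropy of Orlitsky and Roche [12].

**Theorem 2.** *For every source with finite alphabets,*

$$R_S=\min\big[I(U\wedge X|Y)+I(V\wedge Y|X)\big].$$

*The minimum is over random sets $U\subseteq\mathcal X$ and $V\subseteq\mathcal Y$ with $X\in U$, $Y\in V$ and $U-X-Y-V$, such that $P$ is simple on $\mathcal A\times\mathcal B$ for all values $\mathcal A$ of $U$ and $\mathcal B$ of $V$.*

*Proof.* By (4) and (5), the objective in (14) equals $I(X\wedge Y)-I(X\wedge Y|Q,U,V,G)$. If the last term is zero, it is zero for every value of $Q$, and one can keep only the value with the smallest total rate. So $C_S(R)=I(X\wedge Y)$ if and only if some $U-X-Y-V$ of total rate at most $R$ has $I(X\wedge Y|U,V,G)=0$.

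Put $\mathcal A_u:=\{x\mid P_{U|X}(u|x)>0\}$ and $\mathcal B_v:=\{y\mid P_{V|Y}(v|y)>0\}$. If $(u,v)$ has probability zero, then $P$ vanishes on $\mathcal A_u\times\mathcal B_v$. Otherwise, $P_{XY|U=u,V=v}$ is obtained from this submatrix by scaling its rows and columns by positive numbers. Thus $I(X\wedge Y|U,V,G)=0$ exactly when all these submatrices are simple.

Replacing $U$ and $V$ by their functions $\mathcal A_U$ and $\mathcal B_V$ does not increase the rates. Conversely, the random sets in the statement satisfy the condition, since submatrices of simple matrices are simple. The minimum is attained because there are finitely many pairs of set families, and the channels supported on each pair form a compact set. ∎

To isolate the role of the common information, let $C_S^0(R)$ be the supremum in (14) under (16) with the term $J_{\rm GK}$ deleted. The reweighting in Proposition 2 with $W$ constant, followed by Lemma 3, shows that this supremum is attained with the alphabet sizes of Theorem 1. The source distribution is displayed as an argument when it varies.

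**Theorem 3.** *Let the alphabets be finite and fixed.*

*(a) For every source and $R\ge0$,*

$$C_S^0(R)\le\max_{R_1+R_2=R}\big[C_{S,1}(R_1)+C_{S,2}(R_2)\big]\le2\max_iC_{S,i}(R).$$

*(b) The equality $C_S(R)=C_S^0(R)$ holds for all $R$ if one alphabet is binary. It also holds if there are no $x,x',y,y'$ with*

$$P(x,y)P(x',y')>0\quad\text{and}\quad P(x,y')=P(x',y)=0, \tag{18}$$

*and in particular if $P$ has full support.*

*(c) If $R>0$ and $P_j\to P$, then*

$$C_S^0(R;P)\le\liminf_jC_S(R;P_j)\le\limsup_jC_S(R;P_j)\le C_S(R;P).$$

*If every $P_j$ has full support, then $C_S(R;P_j)\to C_S^0(R;P)$. Consequently, $C_S(R;\cdot)$ is continuous at $P$ if and only if $C_S(R;P)=C_S^0(R;P)$.*

*Proof.* For (a), drop the term $-I(U\wedge V|Q)$. Since $Q$ is independent of the source, $(U,Q)$ is feasible in (2) at rate $I(U\wedge X|Y,Q)$, with value $I(U\wedge Y|Q)$. The same applies to $(V,Q)$ with the users exchanged.

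For (b), fix a value of $Q$. The graph of the source given $(U,V)=(u,v)$ is the graph of $P$ restricted to $\mathcal A_u\times\mathcal B_v$. Two edges in different components would satisfy (18). So the common information is zero when (18) does not occur.

Suppose instead that $|\mathcal X|=2$. Let $G'$ be the maximum common function given $V$ alone, and put $V':=(V,G')$. Then $U-X-Y-V'$ and $I(V'\wedge Y|X)=I(V\wedge Y|X)$. Given $(u,v)$, either $X$ is constant, or $\mathcal A_u=\mathcal X$ and the graph is the same as given $v$ alone. In both cases $G'$ and $G$ determine each other. By (4) and (5),

$$\kappa(U,V')=\kappa(U,V)+J_{\rm GK}(X\wedge Y|U,V),$$

so the common information has been absorbed at no cost in rate.

For the first inequality in (c), use the optimal auxiliary distributions for $C_S^0(R;P)$ with the source $P_j$. Their total rates $R^{(j)}$ converge to a number at most $R$. Apply them for a fraction $\min\{1,R/R^{(j)}\}$ of the time. This fraction tends to one because $R>0$, and Theorem 1 gives the inequality.

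For the last inequality, take optimal choices for $P_j$ on the bounded alphabets, and adjoin $W:=G$ as a channel from $(X,Q,U,V)$. Pass to a subsequence that attains the limit superior and along which $P_Q$ and all channels converge. The limit satisfies (16) and both hypotheses of Lemma 1 with $T=(Q,U,V)$. Along the sequence, the common information equals the continuous quantity $I(W\wedge Y|Q,U,V)$. By Lemma 1, the limiting objective is therefore at most $C_S(R;P)$.

If the $P_j$ have full support, then $W$ can be taken constant by (b), and the limiting objective is at most $C_S^0(R;P)$. Every $P$ is a limit of full-support distributions, which gives the continuity criterion. ∎

These results can now be applied to the running example.

**Theorem 4.** *The source in Example 1 has the following properties.*

*(a) For all $\delta$ and $R$, $C_{S,1}(R)=C_{S,2}(R)\le R$.*

*(b) If $\delta=0$, then $R_S=\min\{2,\,1+\ell/4\}$ and $C_S(2)=\ell/4$.*

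*(c) If $\delta>0$, then $C_S(R)\le R$ for all $R$.*

*(d) Two consecutive messages of total rate $\frac32+\frac\ell4h(\delta)$ achieve the key rate $\frac\ell4(1-h(\delta))$.*

*Proof.* For (a), let $U-X-Y$. The event $Y=\mathrm e$ has probability $\frac12$ and is independent of $(U,X)$. Hence $I(U\wedge X|Y)\ge\frac12I(U\wedge X)$, and

$$I(U\wedge Y)=I(U\wedge X)-I(U\wedge X|Y)\le I(U\wedge X|Y).$$

Now use (2) and symmetry.

For $\delta>0$ the source has full support. So (c) follows from (a), Theorem 3(b) and the first inequality of Theorem 3(a). For (d), use (3) with $U=E_1$, and with $V=Y$ if $E_1=1$ and $V=\mathrm e$ otherwise.

For (b), the key rate $\ell/4$ is achieved at discussion rate 2 in Example 1, and at rate $H(Y|X)=1+\ell/4$ by one-way discussion. For the lower bound, take $U,V$ as in Theorem 2. Call a set *mixed* if it contains both $\mathrm e$ and a word.

A simple matrix has no $2\times2$ submatrix of rank two with at least three nonzero entries. The rows $\{\mathrm e,d\}$ form such a submatrix with the columns $\{\mathrm e,d'\}$ for every word $d'$. They also form one with the columns $\{d,d'\}$ for every $d'\ne d$. The first fact shows that $U$ and $V$ cannot both take mixed values. By symmetry, assume that $V$ does not.

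Let $\mathcal T$ be the set of words that occur in mixed values of $U$, and put $\tau:=2^{-\ell}|\mathcal T|$. By the second fact, a value of $V$ containing a word $d\in\mathcal T$ equals $\{d\}$. So $V$ determines the variable $Y'$ that equals $Y$ on $\mathcal T\cup\{\mathrm e\}$ and a new symbol elsewhere. Given $E_1=0$ and $E_2=1$, the entropy of $Y'$ is at least $\tau\ell$. Therefore

$$I(V\wedge Y|X)\ge H(Y'|X)=1+H(Y'|X,E_2)\ge1+\tau\ell/4.$$

Next, generate $U$ from $X$ alone, so that $U-X-D-Y$. Given $D=d\notin\mathcal T$, the symbol $X$ is uniform on $\{\mathrm e,d\}$ and is determined by $U$. Hence

$$I(U\wedge X|Y)\ge I(U\wedge X)-I(U\wedge D)=I(U\wedge X|D)\ge1-\tau.$$

The total rate is at least $2(1-\tau)+(1+\ell/4)\tau$, which proves (b). ∎

For $\ell>8$, the capacity $C_S(2)$ thus falls from $\ell/4$ to at most 2 under arbitrarily small noise. At $\delta=0$, the gain over one-way discussion is at least $\ell/8$, with alphabets of size $2^\ell+1$. This logarithmic order is the largest possible at a fixed positive rate, because time sharing gives $C_{S,1}(R)\ge\min\{1,R/\log|\mathcal X|\}\,I(X\wedge Y)$ for every source.

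By Theorem 3, a discontinuity at positive rate needs at least three symbols on each side. The next example shows that three are enough.

**Example 2.** With rows and columns indexed by $0,1,\mathrm e$, let

$$P=\begin{bmatrix}b&0&a\\0&b&a\\a&a&0\end{bmatrix},\qquad a,b>0,\quad4a+2b=1.$$

Partitioning each alphabet into $\{0,1\}$ and $\{\mathrm e\}$ gives four simple submatrices. By Theorem 2,

$$R_S\le r:=4(a+b)\,h\!\left(\frac b{a+b}\right).$$

On the other hand, $R_{S,1}=R_{S,2}=H(X|Y)\ge2a$. As $b\to0$, we have $r\to0$ and $2a\to\frac12$. So the ratio of the one-way to the non-interactive communication complexity is unbounded on ternary alphabets.

Now suppose that $C_S^0(R)=I(X\wedge Y)$. As in the proof of Theorem 2, there are then $U,V$ of total rate at most $R$ such that $P$ has rank at most one on every $\mathcal A_u\times\mathcal B_v$. Restricted to the rows $0$ and $1$, any two columns of $P$ are linearly independent. So if some $\mathcal A_u$ contains both $0$ and $1$, then $V$ determines $Y$, and $R\ge H(Y|X)\ge2a$. Otherwise $U$ determines $X$ when $Y=\mathrm e$, and $R\ge I(U\wedge X|Y)\ge2a$.

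By Theorem 3(c), $C_S(R;\cdot)$ is discontinuous at $P$ whenever $r\le R<2a$. For $b=0.01$, this includes all $R\in[0.25,0.49)$.

The last example shows that the factor two for full-support sources cannot be reduced.

**Example 3.** Choose $\delta>0$ with $\ell h(\delta)=1$. Let $(D,\hat D)$ and $(D',\hat D')$ be independent copies of the pair $(D,Y)$ in Example 1. Define the new source

$$X:=(D,\hat D'),\qquad Y:=(D',\hat D),$$

which is symmetric and has full support. Taking $U=\hat D'$ and $V=\hat D$ in Theorem 1 gives $C_S(3)\ge\ell-1$.

For any $U-X-Y$, we have $I(U\wedge D')\le I(X\wedge D')\le\ell/2$. The argument for Theorem 4(a), conditioned on $D'$, gives $I(U\wedge\hat D|D')\le I(U\wedge X|Y)$. Hence $C_{S,i}(3)\le\ell/2+3$ for both users, and the gain tends to two as $\ell\to\infty$.

## 6 Conclusion and Extensions

For two users and a finite source, the non-interactive secrecy capacity has the single-letter form (14). An optimal protocol exchanges two separately generated descriptions. It then extracts the key from these descriptions together with the common part that they create. Any gain that needs this last part disappears under a full-support perturbation of the source, and what remains is at most twice the one-way capacity.

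Theorems 1 and 2 make the non-interactive side of the duality in [3] explicit for these sources. They also limit how far it can be reversed. The duality gives $\alpha_S-I(X\wedge Y)\ge R_S$, where $\alpha_S$ is the smallest joint entropy rate of compressed sources that retain the full key rate. A compressed pair $(\tilde Z_1,\tilde Z_2)$ yields its key with user 1 alone speaking, at rate

$$H(\tilde Z_1|\tilde Z_2)\le H(\tilde Z_1,\tilde Z_2)-I(\tilde Z_1\wedge\tilde Z_2).$$

Hence $\alpha_S-I(X\wedge Y)\ge R_{S,1}$. By Example 2, no constant multiple of $R_S$ bounds $\alpha_S-I(X\wedge Y)$ from above, even for symmetric ternary sources.

For more users, merging them into two groups turns Theorem 1 into an upper bound on the non-interactive capacity. The converse does not otherwise extend directly, because revealing one user's symbol need not make the other users' symbols independent. Infinite alphabets would need a replacement for the compactness in Proposition 2. Side information at the wiretapper, and the strong converse, are also not treated here.
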